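\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Online Multiplier Updates for the Cost-Constrained LQR: A Speed Limit and Its Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual methods for the cost-constrained LQR produce one stabilizing gain per multiplier. When these gains are applied to a running plant, the loop is time-varying and can be unstable. We ask how fast the multiplier may move. Let $N$ be the number of constraints, $\tau$ the time constant of a reference loop, and $\delta$ the relative radius of the set onto which the multiplier is projected. The standard frozen-time argument permits a relative change of order $1/\tau$ per step. We show that the limit, over plants of all dimensions, is of order $(\tau\delta)^{-1}\exp(\Theta(1/(\delta\sqrt N)))$. Projection therefore enlarges the safe dual stepsize by a factor $1/\delta$ for any number of constraints, and by a further exponential factor when $N\delta^2$ is small. The same law gives the worst-case dwell time. The stability guarantee tolerates inexact primal iterations, and the matching counterexamples have a single input.
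\end{abstract}

\section{Introduction}
Safe reinforcement learning is commonly posed as a constrained Markov decision process \cite{altman} and solved by alternating between a policy and a Lagrange multiplier. In continuous control, the intermediate policies are often run on the plant itself, with no reset between updates. It is then not enough that each policy is stabilizing, because the updates can feed energy into the loop.

Zhao and You \cite{zhaoyou} proposed the linear quadratic regulator (LQR) with $N$ cost constraints as a benchmark for such methods. Their primal iteration solves a weighted LQR by policy gradient (PG) \cite{fazel}. Their dual iteration takes a gradient step and projects onto a compact set $\Omega$. They study duality, smoothness of the dual function and convergence, evaluating each gain as a time-invariant controller. Running their method on the plant raises another question: \emph{how large a dual stepsize keeps the plant stable, and how does the answer depend on $\Omega$ and $N$?}

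The closest available guarantees come from frozen-time Lyapunov analysis of slowly varying and switched systems \cite{desoer,hm99,gao}. This analysis has been used for switched costs in predictive control \cite{muller}, online linear quadratic control \cite{cohen}, and safe switching of LQR modes \cite{chekan}. It charges every update for the largest possible increase of a Lyapunov function. In our setting it permits a speed of order $1/\tau$, where $\tau$ is the closed-loop time constant, whatever $\Omega$ and $N$ are. Matrix inequalities can certify more for a given finite family of gains \cite{geromel}, but do not by themselves give a scaling law. Arbitrary switching can be made safe by giving the controllers suitable dynamic realizations \cite{hm02}, whereas the primal-dual method uses static gains.

This paper determines the speed limit. If $\Omega$ has relative radius $\delta$, then the time that the multiplier must take to cross $\Omega$ is, in the worst case, of order
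\begin{equation}\label{law}
\tau\delta^2\exp\Big(-\frac{\Theta(1)}{\delta\sqrt N}\Big).
\end{equation}
The frozen-time bound is $\tau\delta$. All constants in \eqref{law} are absolute, so they do not depend on the state or input dimension. For example, with $N$ fixed, the multiplier may jump arbitrarily within a set of radius of order $1/\log\tau$, where the frozen-time bound allows $1/\tau$. The exponential gain disappears once $N$ reaches $1/\delta^2$. To our knowledge, neither direction of \eqref{law} has appeared before.

The stability proof sums the Lyapunov increments by parts over a window, and bounds the result by a maximal inequality whose constant grows only logarithmically in $\tau$. It borrows the Neumann series of Wiener--Hopf factorization \cite{clancey} and the Kiefer--Wolfowitz theorem \cite{kw}. The counterexample gives each pair of costs its own frequency band. It uses Bode's gain-phase relation \cite{bode} to turn small changes of weight into larger changes of phase, and Rudin--Shapiro signs \cite{rudin} to make the bands cooperate.

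Section II states the question precisely. Section III proves the speed limit, and Section IV proves that it is tight. Section V concludes, and the appendices contain three technical proofs.

\textbf{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm, the spectral norm, or the $\ell^2$ norm of a sequence. The letter $C$ denotes positive absolute constants that may change between occurrences. For a Laurent or Fourier series $f=\sum_kf_kz^k$, we write $[f]_+=\sum_{k\ge1}f_kz^k$.

\section{Problem formulation}
Let $x_{t+1}=Ax_t+Bu_t$ be controllable. For a stabilizing policy $u_t=-Kx_t$ and $\mathbb E[x_0x_0^\top]=I$, put
\[
J_i(K)=\mathbb E\sum_{t\ge0}(x_t^\top Q_ix_t+u_t^\top R_iu_t),
\]
where $Q_0,R_0\succ0$ and $Q_i,R_i\succeq0$. The cost-constrained LQR \cite{zhaoyou} minimizes $J_0(K)$ subject to $J_i(K)\le c_i$ for $1\le i\le N$.

Write $M_i=\mathrm{diag}(Q_i,R_i)$. A multiplier $\lambda\ge0$ defines the weights
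\[
M_\lambda=M_0+\textstyle\sum_{i=1}^N\lambda_iM_i=\mathrm{diag}(Q_\lambda,R_\lambda).
\]
Let $P_\lambda$ be the stabilizing Riccati solution for these weights, and $G_\lambda=R_\lambda+B^\top P_\lambda B$. The Lagrangian is minimized by $K_\lambda=G_\lambda^{-1}B^\top P_\lambda A$, which is continuous in $\lambda$. For $x_+=Ax+Bu$, completing the square gives
\begin{multline}\label{square}
x^\top Q_\lambda x+u^\top R_\lambda u+x_+^\top P_\lambda x_+\\
=x^\top P_\lambda x+(u+K_\lambda x)^\top G_\lambda(u+K_\lambda x).
\end{multline}
The dual iteration of \cite{zhaoyou} is
\begin{equation}\label{dual}
\lambda^{t+1}=\Pi_\Omega(\lambda^t+\eta d^t),
\end{equation}
where $d^t$ approximates the gradient of the dual function.

Fix a reference multiplier $\bar\lambda\ge0$, for instance an optimal one, and let bars denote evaluation at $\bar\lambda$. A \emph{time constant} is any $\tau$ with
\begin{equation}\label{tau}
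\bar P\preceq\tau\bar Q .
\end{equation}
Then $\tau\ge1$, and the gain $\bar K$ contracts $x^\top\bar Px$ by a factor $1-1/\tau$ per step. We measure a change $\mu$ of the multiplier by its relative effect on the weights:
\[
|\mu|_\star=\Big\|\bar M^{-1/2}\Big(\sum_{i=1}^N\mu_iM_i\Big)\bar M^{-1/2}\Big\|.
\]
Throughout, $0<\delta\le1/2$ and $\Omega_\delta=\{\lambda\ge0:|\lambda-\bar\lambda|_\star\le\delta\}$. This convex set contains the box $|\lambda_i-\bar\lambda_i|\le\delta\bar\lambda_i$. As in \cite{gao}, total variation lets us treat jumps and drift together.

\begin{definition}
Let $T\ge1$ be an integer. A sequence $\{\lambda^t\}$ in $\Omega_\delta$ is \emph{$T$-slow} if
\[
\sum_{t=s}^{s+T-1}|\lambda^{t+1}-\lambda^t|_\star\le2\delta\quad\text{for all }s\ge0.
\]
\end{definition}

Every sequence in $\Omega_\delta$ is $1$-slow. A sequence is $T$-slow if its jumps are at least $T$ steps apart, or if it moves by at most $2\delta/T$ per step.

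The plant is driven by $u_t=-K^tx_t$. To allow for a finite number of PG steps, we only require
\begin{equation}\label{inexact}
(K^t-K_{\lambda^t})^\top G_{\lambda^t}(K^t-K_{\lambda^t})\preceq\bar Q/100 .
\end{equation}
We seek the values of $T$, in terms of $(N,\tau,\delta)$ alone, for which every $T$-slow sequence gives a stable loop.

\section{A speed limit for the multiplier}
This section normalizes the loop and records the frozen-time bound. It then studies how the optimal input depends on the multiplier, and uses the result to prove stability.

\subsection{The normalized loop and the frozen-time bound}
Put $\xi=\bar P^{1/2}x$, $v=\bar G^{1/2}(u+\bar Kx)$ and $y=\bar M^{1/2}[x^\top~u^\top]^\top$. The plant takes the form
\begin{equation}\label{sys}
\xi_+=F\xi+Ev,\qquad y=H\xi+Dv .
\end{equation}
By \eqref{square} and \eqref{tau}, every pair $(\xi,v)$ satisfies
\begin{equation}\label{energy}
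\|\xi_+\|^2+\|y\|^2=\|\xi\|^2+\|v\|^2,\quad \|\xi\|^2\le\tau\|y\|^2 .
\end{equation}
The stage cost of $\lambda$ is $y^\top(I+\Delta)y$, where $\Delta=\bar M^{-1/2}(M_\lambda-\bar M)\bar M^{-1/2}$. These matrices lie in a space of symmetric matrices of dimension at most $N$. Let $\mathcal B$ be the ball $\|\Delta\|\le\delta$ in that space, and let $\Delta_t\in\mathcal B$ correspond to $\lambda^t$.

Let $\xi^\top P(\Delta)\xi$ be the optimal cost from $\xi$. On $\mathcal B$,
\begin{equation}\label{P}
\begin{gathered}
(1-\delta)I\preceq P(\Delta)\preceq(1+\delta)I,\qquad P(0)=I,\\
\|P(\Delta)-P(\Delta')\|\le3\|\Delta-\Delta'\|.
\end{gathered}
\end{equation}
For the last bound, evaluate each cost on the optimal output of the other. That output has energy at most $\frac{1+\delta}{1-\delta}\|\xi\|^2\le3\|\xi\|^2$. Along the closed loop, \eqref{square} and \eqref{inexact} give
\begin{equation}\label{diss}
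(0.99-\delta)\|y_t\|^2\le\xi_t^\top P(\Delta_t)\xi_t-\xi_{t+1}^\top P(\Delta_t)\xi_{t+1}.
\end{equation}
The following lemma is the classical argument in our notation.

\begin{lemma}[\textbf{Frozen-time bound}]\label{lem:frozen}
If $\{\lambda^t\}$ is $T$-slow with $T\ge32\tau\delta$, then $\|\xi_t\|^2\le23e^{-t/(8\tau)}\|\xi_0\|^2$.
\end{lemma}
\begin{proof}
Let $U_t=\xi_t^\top P(\Delta_t)\xi_t$ and $a_t=\|\Delta_{t+1}-\Delta_t\|$. Since $I+\Delta_{t+1}\preceq(1+2a_t)(I+\Delta_t)$, the optimal costs obey the same inequality. The left side of \eqref{diss} is at least $U_t/(4\tau)$. Hence $U_{t+1}\le(1+2a_t)(1-\frac1{4\tau})U_t$, and
\[
U_t\le e^{4\delta(1+t/T)-t/(4\tau)}U_0\le e^{2-t/(8\tau)}U_0 .
\]
Now use \eqref{P} and $3e^2<23$.
\end{proof}

\subsection{Dependence of the optimal input on the multiplier}
Group time into windows of $T$ steps, and stack the inputs and outputs of each window. The resulting \emph{lifted system} again has the form \eqref{sys}. It satisfies \eqref{energy} with $\tau$ replaced by
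\[
\theta=1+\tau/T .
\]
Indeed, $\|\xi_0\|^2\le\|\xi_t\|^2+\sum_{s<t}\|y_s\|^2\le\tau\|y_t\|^2+\sum_{s<T}\|y_s\|^2$ for $0\le t<T$, and we average over $t$.

Let $L(\Delta)\xi$ be the stack of the first $T$ optimal inputs $v_0,\dots,v_{T-1}$ from the state $\xi$, for the constant weight $I+\Delta$. The next two lemmas are proved in Appendices \ref{app:exp} and \ref{app:max}.

\begin{lemma}[\textbf{Expansion}]\label{lem:exp}
On $\mathcal B$ we have $L(\Delta)=\sum_{j\ge1}L_j(\Delta)$, where $L_j$ is a homogeneous polynomial of degree $j$, $\|L_j(\Delta)\|\le\delta^j$, and
\[
\sum_{k\ge0}\|L_j(\Delta)F^{kT}\xi\|^2\le\gamma_j^2\|\xi\|^2,\quad
\gamma_j=\delta\big(C\delta\log(2\theta)\big)^{j-1}.
\]
\end{lemma}

For an integer $d\ge1$, define
\[
\Gamma(d)=\min\big\{\sqrt\theta,\ \sqrt d\,\log(2+\theta/d)\big\}.
\]

\begin{lemma}[\textbf{Maximal inequality}]\label{lem:max}
Let $\mathcal L$ be a compact set of matrices whose span has dimension at most $d$. Suppose that $\sum_k\|LF^{kT}\xi\|^2\le\gamma^2\|\xi\|^2$ for all $L\in\mathcal L$ and all $\xi$. Then every trajectory of \eqref{sys} with $v\in\ell^2$ satisfies
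\[
\Big(\sum_{k\ge0}\max_{L\in\mathcal L}\|L\xi_{kT}\|^2\Big)^{1/2}\le C\gamma\,\Gamma(d)\,(\|\xi_0\|+\|v\|).
\]
\end{lemma}

For $\delta<1/2$, we collect all degrees in one seminorm:
\[
m(\xi)=\sum_{j\ge1}j2^j\max_{\Delta\in\mathcal B}\|L_j(\Delta)\xi\| .
\]

\begin{lemma}\label{lem:m}
For $\Delta,\Delta'\in\mathcal B$, we have $\|L(\Delta)\xi\|\le m(\xi)$ and
\begin{equation}\label{lip}
\|L(\Delta)\xi-L(\Delta')\xi\|\le m(\xi)\|\Delta-\Delta'\|/\delta .
\end{equation}
Moreover, there is an absolute constant $\epsilon_0>0$ such that, if $\delta\Gamma(N)\le\epsilon_0$, every trajectory with $v\in\ell^2$ satisfies
\begin{equation}\label{gain}
\Big(\sum_{k\ge0}m(\xi_{kT})^2\Big)^{1/2}\le\frac{\|\xi_0\|+\|v\|}{40}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound is immediate. For $\Delta,X\in\mathcal B$, the polynomial $s\mapsto L_j(\Delta+sX)\xi$ is bounded on $[-1,1]$ by $2^j\max_{\mathcal B}\|L_j\xi\|$. By Bernstein's inequality \cite{zygmund}, its derivative at $0$ is at most $j$ times this bound. Integrating along a segment and summing over $j$ gives \eqref{lip}.

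The set $L_j(\mathcal B)$ spans at most $N^j$ dimensions. By Lemmas \ref{lem:exp} and \ref{lem:max}, the left side of \eqref{gain} is at most $(\|\xi_0\|+\|v\|)\sum_jg_j$, where
\[
g_j=(C\delta)^j\ell^{\,j-1}\Gamma(N^j),\qquad \ell=\log(2\theta).
\]
It suffices to show $g_j\le(C\delta\Gamma(N))^j$, which is clear for $j=1$.

If $\theta\ge N^{3/2}$, then $\theta/N\ge\theta^{1/3}\ge1$, so $\sqrt N\ell\le C\Gamma(N)$. The claim follows from $\Gamma(N^j)\le CN^{j/2}\ell$.

If $\theta<N^{3/2}$, then $\Gamma(N)\ge\theta^{1/3}/2$. Using $\ell\le C\theta^{1/6}$ and $\Gamma(N^j)\le\sqrt\theta$, we get $g_j\le(C\delta)^j\theta^{(j+2)/6}\le(C\delta\theta^{1/3})^j$ for $j\ge2$.
\end{proof}

\subsection{Stability of the running plant}
The map $L$ describes a constant multiplier, whereas the actual multiplier moves within each window. The next lemma bridges this gap. Let $V_k$ and $Y_k$ be the norms of the closed-loop signals $v$ and $y$ on the window $kT\le t<(k+1)T$.

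\begin{lemma}[\textbf{Window estimate}]\label{lem:window}
If $\delta\le1/72$ and $\{\lambda^t\}$ is $T$-slow, then $V_k^2\le Y_k^2/7+182\,m(\xi_{kT})^2$.
\end{lemma}
\begin{proof}
By shifting time, take $k=0$, and write $V,Y,m$ for $V_0,Y_0,m(\xi_0)$. Keep the closed-loop trajectory fixed. For $0\le t\le T$ and $\Delta\in\mathcal B$, define
\[
f_t(\Delta)=\xi_t^\top P(\Delta)\xi_t-\xi_0^\top P(\Delta)\xi_0 .
\]
We first bound the Lipschitz constant of $f_t$. The expression
\[
\textstyle\sum_{s<t}y_s^\top(I+\Delta)y_s+\xi_t^\top P(\Delta)\xi_t
\]
is quadratic in $(v_0,\dots,v_{t-1})$. By dynamic programming, its minimum is $\xi_0^\top P(\Delta)\xi_0$, attained at the first $t$ blocks of $L(\Delta)\xi_0$. Let $r(\Delta)$ be the actual input minus this minimizer, and let $\Xi(\Delta)$ be the matrix of the quadratic part. Then
\[
f_t(\Delta)=r(\Delta)^\top\Xi(\Delta)r(\Delta)-\textstyle\sum_{s<t}y_s^\top(I+\Delta)y_s .
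\]
From the zero state, the map $(v_0,\dots,v_{t-1})\mapsto(y_0,\dots,y_{t-1},\xi_t)$ is an isometry. So \eqref{P} gives $\|\Xi(\Delta)\|\le3/2$ and $\|\Xi(\Delta)-\Xi(\Delta')\|\le3\|\Delta-\Delta'\|$. Together with $\|r(\Delta)\|\le V+m$ and \eqref{lip}, this yields
\begin{gather*}
|f_t(\Delta)-f_t(\Delta')|\le\beta\|\Delta-\Delta'\|/\delta,\\
\beta=3\delta(V+m)^2+3m(V+m)+\delta Y^2 .
\end{gather*}

The right side of \eqref{diss} is $f_t(\Delta_t)-f_{t+1}(\Delta_t)$. Summing by parts, with $f_0=0$, gives
\begin{align*}
(0.99-\delta)Y^2&\le\sum_{t=1}^{T-1}\big(f_t(\Delta_t)-f_t(\Delta_{t-1})\big)-f_T(\Delta_{T-1})\\
&\le2\beta+\beta-f_T(0).
\end{align*}
By \eqref{energy}, $f_T(0)=V^2-Y^2$. Therefore
\[
V^2\le(0.01+4\delta)Y^2+9\delta(V+m)^2+9m(V+m).
\]
Finally, use $9\delta(V+m)^2\le(V^2+m^2)/4$, $9mV\le V^2/4+81m^2$, and $0.02+8\delta\le1/7$.
\end{proof}

\begin{theorem}[\textbf{Speed limit}]\label{thm:upper}
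There is an absolute constant $c\in(0,1)$ with the following property. If $\{\lambda^t\}$ is $T$-slow with
\begin{equation}\label{cond}
T\ge\frac{\tau\delta^2}{c}\exp\Big(-\frac{c}{\delta\sqrt N}\Big),
\end{equation}
and the gains satisfy \eqref{inexact}, then
\begin{equation}\label{decay}
x_t^\top\bar Px_t\le23\,e^{-t/(13\tau)}\,x_0^\top\bar Px_0\quad\text{for all }t\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Condition \eqref{cond} becomes stronger as $c$ decreases. We first choose a small constant $a\le72^{-2}$ and treat the case $\delta^2\le a$, assuming \eqref{cond} with $c=a$.

Put $s=1/(\delta\sqrt N)$. Then $\theta\le2a\delta^{-2}e^{as}$. If $s\le1/a$, we have $\delta\Gamma(N)\le\delta\sqrt\theta\le\sqrt{2ea}$. If $s>1/a$, we have
\[
\delta\Gamma(N)\le\frac{\log(2+2as^2e^{as})}{s}\le a+\frac{\log(2+s^2)}{s}.
\]
Fix $a$ so small that $\delta\Gamma(N)\le\epsilon_0$ in both cases.

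For an integer $r\ge1$, let $\mathcal E=\|\xi_0\|^2+\sum_{k<r}V_k^2$. By \eqref{energy}, $\sum_{k<r}Y_k^2\le\mathcal E$. Apply \eqref{gain} to the closed-loop input truncated at time $rT$, and sum Lemma \ref{lem:window} over $k<r$:
\[
\mathcal E-\|\xi_0\|^2\le\frac{\mathcal E}{7}+\frac{364\,\mathcal E}{1600}\le\frac{\mathcal E}{2}.
\]
Thus $\mathcal E\le2\|\xi_0\|^2$ for every $r$. The hypotheses are invariant under time shifts, so \eqref{energy} gives, for all $t\ge t_0$,
\[
\|\xi_t\|^2\le2\|\xi_{t_0}\|^2,\qquad\textstyle\sum_{t'\ge t_0}\|\xi_{t'}\|^2\le2\tau\|\xi_{t_0}\|^2 .
\]
Combining these, $h\|\xi_{t_0+h}\|^2\le4\tau\|\xi_{t_0}\|^2$ for every $h\ge1$. So $\|\xi_t\|^2$ is at least halved every $\lceil8\tau\rceil\le9\tau$ steps. Hence $\|\xi_t\|^2\le4\cdot2^{-t/(9\tau)}\|\xi_0\|^2$, which implies \eqref{decay}.

If $\delta^2>a$, then \eqref{cond} gives $T\ge c^{-1}\sqrt a\,e^{-c/\sqrt a}\tau\delta$. For a sufficiently small $c\le a$ this is at least $32\tau\delta$, and Lemma \ref{lem:frozen} applies.
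\end{proof}

\begin{corollary}[\textbf{Safe dual stepsize}]\label{cor}
Let $\Omega\subseteq\Omega_\delta$ be compact and convex, with $\lambda^0\in\Omega$. Suppose that $\|d^t\|\le\bar d$ for all $t$ and $|\mu|_\star\le b\|\mu\|$ for all $\mu$. If \eqref{dual} is run at every time step, the gains satisfy \eqref{inexact}, and
\[
\eta\,b\,\bar d\le\frac{c}{\tau\delta}\exp\Big(\frac{c}{\delta\sqrt N}\Big),
\]
then \eqref{decay} holds.
\end{corollary}
\begin{proof}
Let $T_*$ be the right side of \eqref{cond}. If $T_*\le1$, take $T=1$. Otherwise take $T=\lceil T_*\rceil\le2T_*$. The projection is nonexpansive, so $|\lambda^{t+1}-\lambda^t|_\star\le\eta b\bar d\le\delta/T_*$, and the sequence is $T$-slow.
\end{proof}

Three consequences are worth noting. First, Corollary \ref{cor} assumes only that $d^t$ is bounded, so the cost estimates may be noisy, biased or state dependent. Second, if $\delta\le c/(\sqrt N\log(e\tau))$, then \eqref{cond} holds with $T=1$, and every stepsize is safe. Third, the decay rate in \eqref{decay} has the same order as the rate that \eqref{tau} guarantees for the fixed gain $\bar K$.

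\section{Tightness of the speed limit}
This section first destabilizes a plant with a multiplier that changes at every step. It then slows the example down to any prescribed $T$.

\subsection{A destabilizing multiplier sequence}
The example has $p$ frequency bands, with $q$ dyadic scales in each band. Changing two weights by $\pm\epsilon$ shifts the phase of the optimal loop at the center of one band by order $q\epsilon$. A signal spread evenly over the bands has amplitude of order $\sqrt p$, while the $p$ phase shifts together can change it by order $pq\epsilon$. These balance at $\epsilon\approx1/(q\sqrt p)$. Appendix \ref{app:lower} proves the resulting statement.

\begin{lemma}\label{lem:lower}
There is an absolute constant $C_1\ge2$ with the following property. Let $p\ge1$ be a power of two and $q\ge2$ an integer with $q\sqrt p\ge C_1$. Then there is a controllable single-input problem with $2p-1$ constraints such that:
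\begin{enumerate}
\item $\bar P\preceq18p\,4^q\,\bar Q$ at $\bar\lambda=(1,\dots,1)$;
\item for some periodic sequence with $|\lambda_i^t-1|\le C_1/(q\sqrt p)$ for all $i,t$, the system $x_{t+1}=(A-BK_{\lambda^t})x_t$ has an exponentially growing solution.
\end{enumerate}
\end{lemma}

\subsection{A matching bound}
\begin{theorem}[\textbf{Tightness}]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $N\ge1$, $0<\delta\le1/2$, $\tau\ge1$, and let $T\ge1$ be an integer with
\begin{equation}\label{cond2}
T\le\frac{\tau\delta^2}{C_0}\exp\Big(-\frac{C_0}{\delta\sqrt N}\Big).
\end{equation}
Then there exist a controllable single-input problem with $N$ constraints, an optimal multiplier $\bar\lambda$ satisfying \eqref{tau}, and a periodic $T$-slow sequence in $\Omega_\delta$ for which the exact gains $K_{\lambda^t}$ give an exponentially growing state. The sequence can be chosen either to change only once every $T$ steps, or to move by at most $2\delta/T$ per step.
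\end{theorem}
\begin{proof}
Put $s=1/(\delta\sqrt N)$. Let $p$ be the largest power of two not exceeding $\min\{(N+1)/2,\delta^{-2}\}$, and let $q=\lceil C_1/(\delta\sqrt p)\rceil$. Then
\[
1\le1/(\delta\sqrt p)\le2(1+s),
\]
so Lemma \ref{lem:lower} applies. Its sequence, which we call $\{\mu^k\}$, lies in $\Omega_\delta$. For a large enough $C_0$, \eqref{cond2} shows that its time constant satisfies
\[
\tau_0=18p\,4^q\le72\,\delta^{-2}16^{C_1(1+s)}\le\tau/T .
\]
Add constraints with zero penalty matrices until there are $N$.

Now interleave $T$ copies of this plant. The new state is $(x^{(0)},\dots,x^{(T-1)})$, with dynamics
\[
x^{(r)}_+=x^{(r+1)}\ \ (r<T-1),\qquad x_+^{(T-1)}=Ax^{(0)}+Bu .
\]
The new penalties are $T^{-1}I_T\otimes Q_i$ and $R_i$, which leaves $|\cdot|_\star$ unchanged. The copy starting in position $r$ is driven only by $u_r,u_{r+T},\dots$, so the new plant is controllable.

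The initial state of that copy is charged for $r+1$ steps, and each of its later states for $T$ steps. The cost therefore splits over the copies. The new optimal gain is $[K_\lambda~0~\cdots~0]$, and the new Riccati solution is block diagonal, with blocks
\[
P_\lambda-Q_\lambda+\tfrac{r+1}{T}Q_\lambda\preceq P_\lambda .
\]
Hence $T\tau_0\le\tau$ is a time constant of the new problem. Setting each budget $c_i$ to the corresponding cost of the reference gain makes $\bar\lambda$ an optimal multiplier.

Under the exact gains,
\[
x^{(0)}_{(k+1)T}=(A-BK_{\lambda^{kT}})\,x^{(0)}_{kT}.
\]
So every sequence with $\lambda^{kT}=\mu^k$ is destabilizing. Piecewise constant and piecewise linear interpolation of $\{\mu^k\}$ give the two sequences in the statement.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{law}. Theorem \ref{thm:lower} concerns guarantees based only on $N$, $\tau$, and the range and speed of the multiplier. It does not assert that dual ascent with exact gradients generates the destabilizing sequence. Its plants have $O(T/\delta^2)$ states, so a particular plant may tolerate faster updates.

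\section{Conclusion}
We have determined how fast the multiplier of the cost-constrained LQR may move while its gains control the plant. The worst-case crossing time of a projection set of relative radius $\delta$ is of order $\tau\delta^2$ when $N\delta^2\ge1$, and is smaller by a factor exponential in $1/(\delta\sqrt N)$ when there are fewer constraints. The law applies equally to small dual steps and to occasional large ones.

The two bounds match up to absolute constants in the prefactor and in the exponent. We have not optimized these constants or tested the bounds numerically. Finding the exact constant in the exponent remains open.

\appendices
\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}
In this appendix and the next, $(F,E,H,D)$ denotes the lifted system and the time index counts windows. Thus \eqref{energy} holds with $\theta$ in place of $\tau$, also for complex vectors, and $\|F\|^2\le1-1/\theta$. The matrix $\Delta$ acts on each block of an output.

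\emph{The series.} For $v\in\ell^2$, write the output sequence as $y=\mathcal O\xi+\Theta v$. Since $\|y\|^2=\|\xi\|^2+\|v\|^2$, the maps $\mathcal O$ and $\Theta$ are isometries with orthogonal ranges. With $W=\Theta^*\Delta\Theta$, the minimizer of $\langle y,(I+\Delta)y\rangle$ is $v=-(I+W)^{-1}\Theta^*\Delta\mathcal O\xi$. Its first block is $L(\Delta)\xi$. So the Neumann series gives
\[
L_j(\Delta)\xi=(-1)^j(W^{j-1}\psi)_0,\qquad\psi=\Theta^*\Delta\mathcal O\xi .
\]
Here $\|W\|\le\delta$ and $\|\psi\|\le\delta\|\xi\|$, so $\|L_j(\Delta)\|\le\delta^j$.

Let $(X_{j,r})_{r\ge0}$ be the first block row of $W^j$, and put $X_j(z)=\sum_rX_{j,r}z^{-r}$. Since $\Theta^*$ is upper triangular and block Toeplitz, replacing $\xi$ by $F^k\xi$ shifts $\psi$ by $k$ places. Therefore
\[
L_j(\Delta)F^k\xi=(-1)^j\textstyle\sum_{r\ge0}X_{j-1,r}\psi_{k+r}.
\]
By Plancherel's theorem, it remains to show that $\|X_j(z)\|\le(C\delta\log(2\theta))^j$ on the unit circle.

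\emph{The symbol.} Let $\widehat\Theta(z)=D+zH(I-zF)^{-1}E$ and $\rho=(1-\frac1{2\theta})^{-1/2}$. This function is analytic near $|z|\le\rho$. For $0<|z|\le\rho$ and a vector $v$, the state $\xi=z(I-zF)^{-1}Ev$ has $\xi_+=\xi/z$ and output $y=\widehat\Theta(z)v$. So \eqref{energy} gives
\[
\|y\|^2=\|v\|^2+(1-|z|^{-2})\|\xi\|^2\le\|v\|^2+\|y\|^2/2,
\]
that is, $\|\widehat\Theta(z)\|\le\sqrt2$. The operator $W$ is block Toeplitz. Its $(r,s)$ block is the coefficient of $z^{r-s}$ in $\widehat W(z)=\widehat\Theta(1/z)^\top\Delta\widehat\Theta(z)$, and $\|\widehat W\|\le2\delta$ on the annulus $1/\rho\le|z|\le\rho$.

\emph{The recursion.} Multiplying a block row by $W$ gives
\[
X_0=I,\qquad X_{j+1}=X_j\widehat W-[X_j\widehat W]_+ .
\]
If $g$ is analytic near the annulus and $|z|=1/\rho$, then
\[
[g]_+(z)=\frac1{2\pi}\int_0^{2\pi}\frac{z\,g(\rho e^{\ii\omega})}{\rho e^{\ii\omega}-z}\,d\omega .
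\]
Since $\rho-1/\rho\ge1/(4\theta)$, this has norm at most $C\log(2\theta)\sup\|g\|$. By induction, each $X_j$ is analytic near $|z|\ge1/\rho$, including infinity. By the maximum principle, its supremum there grows by a factor at most $C\delta\log(2\theta)$ from $j$ to $j+1$. This proves the required bound.

\section{Proof of Lemma \ref{lem:max}}\label{app:max}
For a sequence $\zeta$ of states, define the seminorm
\[
\mathcal N(\zeta)=\Big(\sum_k\max_{L\in\mathcal L}\|L\zeta_k\|^2\Big)^{1/2}.
\]
Since $\|L\|\le\gamma$, we have $\mathcal N(\zeta)\le\gamma\|\zeta\|$. By \eqref{energy}, the lifted state sequence satisfies
\begin{equation}\label{state}
\|\xi\|^2\le\theta(\|\xi_0\|^2+\|v\|^2).
\end{equation}
This proves the bound with $\sqrt\theta$.

For the other bound, we use the Kiefer--Wolfowitz theorem \cite{kw}: a compact set spanning at most $d$ dimensions carries a probability measure $\nu$ such that $\max\varphi^2\le d\int\varphi^2d\nu$ for every linear functional $\varphi$. Applying it to each coordinate of $L\zeta_k$ gives
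\begin{equation}\label{kw}
\mathcal N(\zeta)^2\le d\int\sum_k\|L\zeta_k\|^2\,d\nu(L).
\end{equation}
Hence the free response contributes at most $\gamma\sqrt d\|\xi_0\|$. We may now assume $\xi_k=0$ for $k\le0$.

Define $(Z\zeta)_k=F\zeta_{k-1}$ and $\mathcal A_h=h^{-1}\sum_{r<h}Z^r$. The vector $\xi_k-F^h\xi_{k-h}$ is the zero-state response to the last $h$ inputs, so its squared norm is at most their energy. Summing over $k$ gives
\begin{equation}\label{short}
\|(I-Z^h)\xi\|\le\sqrt h\,\|v\| .
\end{equation}
Let $h_*$ be the first of $d,2d,4d,\dots$ that is at least $\theta$. Since $\mathcal A_h-\mathcal A_{2h}=\mathcal A_h(I-Z^h)/2$, we can write
\[
\xi=(I-\mathcal A_d)\xi+\sum_{h=d,2d,\dots,h_*}\sqrt h\,\mathcal A_h\zeta^h,
\]
where $\zeta^h=(I-Z^h)\xi/(2\sqrt h)$ for $h<h_*$ and $\zeta^{h_*}=\xi/\sqrt{h_*}$. By \eqref{state} and \eqref{short}, every $\zeta^h$ has norm at most $\|v\|$, and $\mathcal N((I-\mathcal A_d)\xi)\le\gamma\sqrt d\|v\|$.

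For fixed $L$, the convolution $L\sqrt h\,\mathcal A_h$ has symbol $h^{-1/2}\sum_{r<h}z^rLF^r$. By the Cauchy--Schwarz inequality, this has norm at most $\gamma$ on the unit circle. So \eqref{kw} gives $\mathcal N(\sqrt h\,\mathcal A_h\zeta^h)\le\gamma\sqrt d\|v\|$. The decomposition has at most $C\log(2+\theta/d)$ terms, which completes the proof.

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\subsection{The plant and the costs}
The state has $n=2p(q+1)$ coordinates $x_{l,r}$, with $0\le l\le q$ and $1\le r\le2p$. The dynamics are
\[
x_{l,1}^+=\frac{u-2^lx_{l,2p}}{1+2^l},\qquad x^+_{l,r+1}=x_{l,r}.
\]
We have $\|A\|\le1$, and $A^{2p}$ equals $-\frac{2^l}{1+2^l}I$ on block $l$. The blocks are controllable and have disjoint spectra, so the plant is stable and controllable.

Let $z_j=e^{\ii\pi(2j-1)/(2p)}$ for $1\le j\le p$. These points and their conjugates are the roots of $z^{2p}=-1$. Define the linear forms
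\[
a_{l,j}(x)=\frac1{2p}\sum_{r=1}^{2p}z_j^{-r}(x_{l-1,r}-x_{l,r}),\qquad1\le l\le q .
\]
There are $2p$ stage costs, indexed by $(j,\pm)$:
\[
\frac{u^2+\|x\|^2/n}{2p}+\sum_{l=1}^{q-1}\big|a_{l,j}(x)\mp\ii\,a_{l+1,j}(x)\big|^2 .
\]
One is the objective and the others are the constraints.

Let $0<\epsilon\le1/2$, to be fixed below. For $\sigma\in[-1,1]^p$, give the cost $(j,\pm)$ the weight $1\pm\epsilon\sigma_j$. Denote the total penalties by $Q_\sigma,R_\sigma$ and the optimal gain by $K_\sigma$. Dividing by the weight of the objective does not change the gain, and gives a multiplier with $|\lambda_i-1|\le4\epsilon$. The reference multiplier corresponds to $\sigma=0$.

For real $x$, Parseval's identity gives
\[
\sum_j|a_{l,j}(x)|^2=\frac1{4p}\sum_r(x_{l-1,r}-x_{l,r})^2 .
\]
Hence $I/n\preceq\bar Q\preceq\frac9{2p}I$. Also $\sum_t\|A^t\|^2\le2p(1+2^q)$. Comparing with the input $u=0$, we obtain
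\[
\bar P\preceq9(1+2^q)I\preceq18p(q+1)(1+2^q)\bar Q\preceq18p\,4^q\bar Q .
\]
This is the first claim.

\subsection{The spectrum of the weighted cost}
Let $\hat x(z)=z(I-zA)^{-1}B$. On the unit circle, write $w=-z^{2p}=e^{\ii\vartheta}$. Then
\[
\hat x_{l,r}(z)=z^rb_l,\qquad b_l=\frac1{1+2^l(1-w)} .
\]
Put $\alpha_l=b_{l-1}-b_l=2^{l-1}(1-w)b_{l-1}b_l$, and define
\begin{align*}
S_e&=\sum_{l=1}^{q-1}\big(|\alpha_l|^2+|\alpha_{l+1}|^2\big),\\
S_o&=2\sum_{l=1}^{q-1}\mathrm{Im}(\alpha_l^*\alpha_{l+1})
=6\sin\vartheta\sum_{l=1}^{q-1}2^l|\alpha_l|^2|b_{l+1}|^2 .
\end{align*}
The last equality follows from $\alpha_{l+1}=2\alpha_lb_{l+1}/b_{l-1}$.

Let $\Phi(z)=|\frac1{2p}\sum_{r=1}^{2p}z^r|^2$. The real symmetric matrix of a form $|a^\top x|^2$ is $\mathrm{Re}(aa^*)$. So the sum over $l$ in the cost $(j,\pm)$, evaluated as a Hermitian form at $\hat x(z)$, equals
\[
\tfrac12\Phi(z/z_j)(S_e\pm S_o)+\tfrac12\Phi(zz_j)(S_e\mp S_o).
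\]
By Parseval's identity, $\sum_j(\Phi(z/z_j)+\Phi(zz_j))=1$. Therefore
\begin{equation}\label{spectrum}
R_\sigma+\hat x^*Q_\sigma\hat x=S\cdot(1+\epsilon\chi_\sigma h),
\end{equation}
where
\begin{gather*}
S=1+\frac1{q+1}\sum_{l=0}^q|b_l|^2+S_e,\qquad h=S_o/S,\\
\chi_\sigma(z)=\sum_j\sigma_j\big(\Phi(z/z_j)-\Phi(zz_j)\big).
\end{gather*}
The trigonometric polynomial $\chi_\sigma$ has degree less than $2p$, and satisfies $|\chi_\sigma|\le1$ and $\chi_\sigma(z_j)=\sigma_j$.

The function $h$ is smooth and odd in $\vartheta$, nonnegative on $[0,\pi]$, and bounded by $1$. Since $\mathrm{Re}(1-w)\ge0$, we have $|b_l|\le\min\{1,(2^l|1-w|)^{-1}\}$. It follows that
\[
|\alpha_l|\le\min\{2^l|1-w|,(2^l|1-w|)^{-1}\},
\]
so $1\le S\le C$. Also $|db_l/d\vartheta|\le2^l$, which gives $|dh/d\vartheta|\le C2^q$. On the interval $2^{-l}\le\vartheta\le2^{1-l}$, the $l$th term of $S_o$ is at least $1/C$. Summing over these $q-1$ intervals gives
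\begin{equation}\label{bode}
\kappa:=\frac1{2\pi}\int_0^\pi h(\vartheta)\cot(\vartheta/2)\,d\vartheta\ge q/C .
\end{equation}

\subsection{The phase of the optimal loop}
Let $\Psi_\sigma(z)=1+K_\sigma\hat x(z)$. Since
\[
\Psi_\sigma(z)=\frac{\det(I-z(A-BK_\sigma))}{\det(I-zA)},
\]
it has no zeros or poles in $|z|\le1$, and $\Psi_\sigma(0)=1$. Substituting $(x,u)=(\hat x(z),1)$ into the Hermitian form of \eqref{square} gives the return-difference identity: on the unit circle, $|\Psi_\sigma|^2$ is a constant multiple of \eqref{spectrum}. Consequently,
\[
\Psi_\sigma/\Psi_0=\exp\big([\log(1+\epsilon\chi_\sigma h)]_+\big).
\]

Write $h=\sum_{k\ne0}h_kw^k$. Because $\chi_\sigma$ has degree less than $2p$, all powers of $z$ in $\chi_\sigma w^k$ have the sign of $k$. At $z=z_j$ we have $w=1$, so the conjugate function formula \cite{zygmund} gives
\[
[\chi_\sigma h]_+(z_j)=\sigma_j\textstyle\sum_{k\ge1}h_k=-\ii\sigma_j\kappa .
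\]
The remainder $g=\log(1+\epsilon\chi_\sigma h)-\epsilon\chi_\sigma h$ is bounded by $\epsilon^2$. By Bernstein's inequality for $\chi_\sigma$ and the bound on $dh/d\vartheta$, its derivative in $\arg z$ is at most $C\epsilon^2p2^q$. The same formula then gives
\[
|[g]_+|\le C\epsilon^2\Big(1+\int_0^\pi\frac{\min\{1,p2^qs\}}{s}ds\Big)\le C\epsilon^2(q+\log(2p)).
\]

Set $\phi=\arctan(4/\sqrt p)$ and $\epsilon=\phi/\kappa$. By \eqref{bode},
\[
\epsilon\le C\phi/q\le C/(q\sqrt p),
\]
and therefore
\[
|[g]_+|\le C\phi\,\frac{q+\log(2p)}{q^2\sqrt p}\le C\phi\,(q\sqrt p)^{-1/2}.
\]
For a sufficiently large $C_1$, we thus have $\epsilon\le1/2$, $4\epsilon\le C_1/(q\sqrt p)$, and
\begin{equation}\label{phase}
\Big|\frac{\Psi_\sigma(z_j)}{\Psi_0(z_j)}-e^{-\ii\sigma_j\phi}\Big|\le\frac{\sin\phi}{10}\quad\text{for all }\sigma,j.
\end{equation}

\subsection{A growing trajectory}
Since $p$ is a power of two, there are signs $s_j=\pm1$ with $|\sum_{j=1}^ps_j\zeta^j|\le\sqrt{2p}$ for all $|\zeta|=1$ \cite{rudin}. Put $\beta_{j,t}=s_je^{\ii\pi/4}z_j^{-t}$. The numbers $z_j^{-t}$ form a geometric progression in $j$, so
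\begin{equation}\label{flat}
\textstyle|\sum_j\beta_{j,t}|\le\sqrt{2p}.
\end{equation}
The points $z_j^2$ are the roots of $\zeta^p=-1$, a set closed under conjugation. So $\sum_j\beta_{j,t}^2=\ii\sum_jz_j^{-2t}$ is purely imaginary, and
\begin{equation}\label{spread}
\textstyle\sum_j|\mathrm{Im}\,\beta_{j,t}|\ge\sum_j(\mathrm{Im}\,\beta_{j,t})^2=p/2 .
\end{equation}

For $0<\varrho\le1$, the signals
\[
\begin{bmatrix}x_t\\u_t\end{bmatrix}
=\varrho^{-t}\,\mathrm{Re}\sum_j\frac{\beta_{j,t}}{\Psi_0(z_j)}\begin{bmatrix}\hat x(\varrho z_j)\\1\end{bmatrix}
\]
form a trajectory of the plant, because $A\hat x(z)+B=\hat x(z)/z$. Its scaled feedback residual is
\[
e_t(\sigma,\varrho):=\varrho^t(u_t+K_\sigma x_t)=\mathrm{Re}\sum_j\beta_{j,t}\frac{\Psi_\sigma(\varrho z_j)}{\Psi_0(z_j)} .
\]
This is continuous in $(\sigma,\varrho)$ and $4p$-periodic in $t$.

Fix $t$ and choose signs $\sigma_j$ with $\sigma_j\mathrm{Im}\,\beta_{j,t}\ge0$. By \eqref{phase}--\eqref{spread} and $\cos\phi=\frac{\sqrt p}4\sin\phi$,
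\begin{align*}
\pm e_t(\pm\sigma,1)&\ge\frac p2\sin\phi-\sqrt{2p}\cos\phi-\frac p{10}\sin\phi\\
&=p\Big(\frac25-\frac{\sqrt2}4\Big)\sin\phi>0 .
\end{align*}
By periodicity, these are finitely many strict inequalities, so they persist for some $\varrho<1$. The intermediate value theorem then gives a periodic sequence $\sigma^t\in[-1,1]^p$ with $e_t(\sigma^t,\varrho)=0$, that is, $u_t=-K_{\sigma^t}x_t$.

No $x_t$ is zero, since otherwise $e_t$ would not depend on $\sigma$. Finally, $x_{t+4p}=\varrho^{-4p}x_t$, so this closed-loop trajectory grows exponentially. This proves the second claim.

\end{document}
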